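# The Noise Floor of SING over All Host Optimizers: Sharp Rates in Depth, Batch Size and Noise Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

SING standardizes each of the $D$ layers of a mini-batch gradient and passes the result to a host optimizer. Its convergence guarantee contains a noise term of order $\sigma\sqrt{D/B}$, where $B$ is the batch size. We determine how far the best host can reduce this term on smooth objectives, when it sees only standardized gradients at a fixed batch size but may take arbitrarily many steps. For noise with a bounded $q$-th moment, $1<q<\infty$, we give upper and lower bounds that match for all $D$ and $B$, up to constants depending on $q$. For fixed $B$ and a large enough initial gap, the optimal exponent of $D$ is $1/(2q)$ for $q\le2$, then $1/(q+2)$ up to $q=4$, and $1/6$ afterwards. A further transition occurs at $q=2+\sqrt2$ for larger batches. Even bounded noise leaves a polynomial dependence on depth: for $B\le D/\log^3(eD)$ and a large enough gap, the optimal error is of order $\sigma D^{1/6}B^{-2/3}$.

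## 1 Introduction

The SING technique of Courtois et al. [1] centers and normalizes the gradient of every layer before an optimizer, called the host, receives it. With plain gradient steps as the host, Theorems 3.3 and 3.4 of [1] bound the average gradient norm by
$$\frac{F(x_0)}{\eta T}+(1+\sqrt D)\frac{\sigma}{\sqrt B}+\frac{\eta LD}{2}.\tag{1}$$
Longer training with a smaller learning rate removes the first and last terms. The middle term remains, and keeping it small requires a batch size proportional to the depth.

There are two natural ways to try to improve it. One is to change the host, since SING is designed to work with any optimizer. The other is to assume more than bounded variance, since normalization is easily misled by rare large gradients. We determine what these two changes can achieve together.

**Contributions.** We compute the smallest worst-case gradient norm that a host can guarantee, up to constants, for every depth, batch size and finite moment order $q>1$ (Theorem 3.1). The lower bounds use convex problems on which the law of the standardized gradient reveals nothing about the objective. They therefore hold for every randomized host and every training length. The upper bound is attained by a host that weights directions by how rarely the standardized gradients disagree with them.

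One consequence is that moments beyond the fourth do not improve the exponent of the depth. With bounded noise and a large enough initial gap, reaching accuracy $\sigma$ requires a batch size of order $D^{1/4}$, and this order suffices. With SGD or AdamW as the host, a batch size of order $D$ is necessary (Theorem 3.5).

Section 2 defines the model and our host. Section 3 states the results, and Section 4 compares them with earlier work. All proofs are in Appendix A.

## 2 Algorithm

The parameters $x\in\mathbb R^d$ are split into $D$ layers, and $z_k$ denotes the $k$-th layer of a vector $z$. Let $\phi$ be an orthogonal projection that acts layer by layer, with range $H_k\ne\{0\}$ in layer $k$. Gradient centralization and the identity are the two cases considered in [1]. Write $\|z\|_\phi=\|\phi z\|$, where $\|\cdot\|$ is the Euclidean norm, and set
$$\operatorname{std}(z)_k=\frac{(\phi z)_k}{\|(\phi z)_k\|},\qquad\text{with }0/0=0.$$

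Fix $L,\Delta,\sigma>0$ and $q\in(1,\infty]$. A *problem* consists of an $L$-smooth function $F\ge0$ with $F(0)\le\Delta$, together with an oracle. At a point $x$, the oracle returns independent samples $\nabla F(x)+\xi$ with
$$\mathbb E\xi=0,\qquad(\mathbb E\|\xi\|^q)^{1/q}\le\sigma.\tag{2}$$
The law of $\xi$ may depend on $x$. The case $q=2$ is the variance assumption of [1], and $q=\infty$ means $\|\xi\|\le\sigma$ almost surely.

**Definition 2.1.** A *host* is a randomized algorithm that knows the parameters above. At each step it selects a point and receives $\operatorname{std}$ of the average of $B$ fresh samples there. After finitely many steps it outputs a point $\hat x$. The *noise floor* is
$$\mathcal E_q=\inf_{\text{hosts}}\ \sup_{\text{problems}}\ \mathbb E\|\nabla F(\hat x)\|_\phi .$$

Our host has parameters $\theta\in(0,1)$, $\delta\in(0,1/4]$, $\eta>0$ and integers $n,J$. It uses the weight
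$$\omega(p)=(p+\delta)^{-\theta}\min\Big\{1,\frac{(1/2+\delta-p)_+}{\delta}\Big\},\qquad p\in[0,1].$$

> **Algorithm 1 (weighted vote).** Start at $x_0=0$. For $t=0,\dots,J-1$:
>
> 1. Request $n$ standardized gradients $u^1,\dots,u^n$ at $x_t$.
> 2. For $\gamma\in H_k$, let $\hat p_k(\gamma)$ be the fraction of indices $i$ with $\langle\gamma,u^i_k\rangle\le0$.
> 3. Set $\hat w_k=\mathbb E_\gamma[\gamma\,\omega(\hat p_k(\gamma))]$, where $\gamma$ is a standard Gaussian vector in $H_k$.
> 4. Set $x_{t+1}=x_t-\eta\hat w$.
>
> Output $x_\tau$, with $\tau$ uniform on $\{0,\dots,J-1\}$.

A direction is discarded when a clear majority opposes it. Its weight grows as opposition becomes rare.

## 3 Theoretical Analysis

We first state the value of the noise floor, then the bounds behind it, and finally a comparison with standard hosts. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $q$.

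### 3.1 The noise floor

For $1<q\le2$, define
$$\Phi_q=D^{1/(2q)}B^{-(1-1/q)}.$$
For $2<q<\infty$, put
$$r=\min\{q,4\},\qquad X=\frac D{B^r},\qquad M=\Big(\frac DB\Big)^{1-1/q},\qquad\kappa=\min\Big\{\frac{r-1}{r^2},\frac1{2r-2}\Big\},$$
and define
$$\Phi_q=\min\Big\{M,\ P+\sqrt{\frac{\log(e+BM^2)}B}\Big\},\qquad P=\begin{cases}X^{1/(r+2)}&\text{if }X\ge1,\\X^\kappa&\text{if }X<1.\end{cases}$$

**Theorem 3.1 (Noise floor).** For every $q\in(1,\infty)$ and all integers $D,B\ge1$,
$$\mathcal E_q\asymp\min\{\sqrt{L\Delta},\ \sigma\Phi_q\}.$$
The same holds if the objectives are required to be convex.

The term $\sqrt{L\Delta}$ corresponds to returning the starting point. When $L\Delta$ is large enough for this term to be inactive, the theorem gives the following orders.

| Moment order | $\mathcal E_q/\sigma$ at $B=1$ | Smallest $B$ with $\mathcal E_q\le\sigma$ |
|---|---|---|
| $1<q\le2$ | $D^{1/(2q)}$ | $D^{1/(2q-2)}$ |
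| $2\le q\le4$ | $D^{1/(q+2)}$ | $D^{1/q}$ |
| $q\ge4$ | $D^{1/6}$ | $D^{1/4}$ |

For $B>D^{1/r}$ the exponent of $P$ is $\kappa$, whose two branches cross at $q=2+\sqrt2$. For fixed $D$ and very large $B$, the floor is of order $\sigma M$, which decays faster than $B^{-1/2}$.

**Corollary 3.2 (Bounded noise).** There are absolute constants $c,C>0$ such that, for all $q\in[4,\infty]$ and $B\le D$,
$$c\min\Big\{\sqrt{L\Delta},\frac{\sigma D^{1/6}}{B^{2/3}}\Big\}\le\mathcal E_q\le C\min\Big\{\sqrt{L\Delta},\ \frac{\sigma D^{1/6}}{B^{2/3}}+\sigma\sqrt{\frac{\log(eD)}B}\Big\}.$$
The two sides have the same order when $B\le D/\log^3(eD)$.

### 3.2 Lower bounds for every host

**Theorem 3.3 (Hidden gradients).** The following bounds hold already for convex objectives.

(i) Let $q\in(1,\infty]$. If real numbers $j,\ell,m\ge1$ satisfy $j\ell m\le D$ and $j\ell^{1/q}\le B\sqrt m$, then
$$\mathcal E_q\gtrsim\min\Big\{\sqrt{L\Delta},\ \sigma B^{-1+1/q}\,j^{1/2-1/q}\,\ell^{(q-1)/q^2}\,m^{1/(2q)}\Big\}.$$
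For $q=\infty$ the exponents take their limiting values. The noise has finite support and does not depend on $x$.

(ii) If $2<q<\infty$, then
$$\mathcal E_q\gtrsim\min\Big\{\sqrt{L\Delta},\ \sigma M,\ \sigma\sqrt{\log(e+BM^2)/B}\Big\}.$$

To see where $1/6$ comes from, take $B=1$ and $D=j^3$, and split the layers into $j$ groups of size $j^2$. In each group, one hidden layer has a positive derivative of order $\sigma$. The others compensate with negative derivatives of order $\sigma/j^2$.

Each sample selects one group. It lowers the hidden derivative by about $\sigma$ and the other derivatives of that group by about $\sigma/j$, so the noise has norm $O(\sigma)$. Centering this noise adds an offset of order $\sigma/j^2$, which masks the small negative derivatives. The host always sees one random negative group, with all other groups positive. The gradient it cannot see has norm of order $\sigma\sqrt j=\sigma D^{1/6}$.

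### 3.3 Convergence

Choose
$$\theta=\begin{cases}1-1/q&\text{if }q\le2,\\1/2&\text{if }q>2,\ X\ge1,\\\min\{1-1/r,\ 1/(r-2)\}&\text{if }q>2,\ X<1,\end{cases}\qquad W=\begin{cases}\sqrt D\,B^{-\theta}&\text{if }q\le2,\\\min\{(D/B)^\theta,M\}&\text{if }q>2.\end{cases}$$

**Theorem 3.4 (The weighted vote).** Let $q\in(1,\infty)$. Run Algorithm 1 with this $\theta$ and
$$\delta=(4BD)^{-1/\theta},\qquad n=\lceil64\delta^{-4}\rceil,\qquad\eta=\frac{\delta^2\sigma W}{LD},\qquad J=\Big\lceil\frac\Delta{\eta\sigma W}\Big\rceil.$$
Then $\mathbb E\|\nabla F(x_\tau)\|_\phi\lesssim\sigma\Phi_q$ on every problem.

For fixed $q$, the number $nJ$ of queries is polynomial in $D$, $B$ and $L\Delta/\sigma^2$. It does not depend on the sizes of the layers.

### 3.4 Standard hosts

For $B<D$, bounded noise alone does not improve the middle term of (1) for the usual optimizers.

**Theorem 3.5 (SGD and AdamW).** Let $B<D$, and suppose that each $H_k$ contains the difference of two distinct coordinate vectors. There is a convex problem with $\|\xi\|\le\sigma$ that has the following property. Let the host be SGD, with or without heavy-ball momentum, or AdamW. Suppose it starts at $0$ and uses deterministic hyperparameters common to all layers, with learning rates $\eta_t\ge0$ and weight-decay factors in $[0,1]$. Then, for every $t$ and an absolute constant $c>0$,
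$$\mathbb P\Big(\|\nabla F(x_t)\|_\phi\ge c\min\{\sqrt{L\Delta},\sigma\sqrt{D/B}\}\Big)\ge\frac12.$$

The condition on $H_k$ holds for centralization over groups of at least two entries.

## 4 Related Work

The closest work is [1], which proves (1) for one host and leaves the combination with AdamW unanalyzed. Similar noise terms occur in the analyses of signSGD [4] and of layer-wise normalized methods [19]. Hübler et al. [8] study globally normalized SGD under heavy-tailed noise.

It is known that skewed noise can defeat normalization. Hazan et al. [7] show that normalized SGD needs a minimal batch size, and Karimireddy et al. [9] give counterexamples for signSGD. Yang et al. [18, Theorem 3] obtain a floor of order $\sigma$ for normalized SGD in one dimension. Chen et al. [5] relate the error of sign methods to the gap between mean and median. We borrow both the rare opposing sample and the mean–median viewpoint. Our constructions add the arrangement of such samples across layers, which hides the objective from every host and produces the sharp dependence on $D$.

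Tao et al. [15, 16] prove lower bounds for specified update rules, including signSGD and Muon. The bounds of Arjevani et al. [2] hold for all algorithms, but those algorithms see unnormalized gradients and have no noise floor. Applying momentum before normalization also removes the floor [6, 14]. That order of operations is unavailable to a host of SING.

Algorithm 1 draws on majority voting [4] and on scaling updates by their reliability [3, 20]. Recovering a direction from the signs of Gaussian projections is standard in one-bit estimation [12].

## 5 Limitations

The model uses exact normalization, as in the theory of [1], and gives the host no loss values. The oracle in Theorem 3.3(ii) is a random vector field, as permitted in [2]. We do not show that it is the gradient of a random function. In Theorems 3.3(i) and 3.5, the samples are gradients of the convex, $L$-smooth functions $F+\langle\xi,\cdot\rangle$.

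For $q=\infty$, we do not determine the sharp order beyond the range in Corollary 3.2. The query count of Algorithm 1 is not optimized, and we make no claim about its practical performance.

## 6 Conclusion

Under any finite moment bound of order $q>1$, Theorem 3.1 determines how far a change of host can improve the noise term of SING. The improvement over (1) can be polynomial in the depth. At a fixed batch size, however, a worst-case factor $D^{1/6}$ remains even for convex objectives with bounded additive noise.

## A Theorems & Proofs

We use four classical inequalities. Let $S$ be the sum of $B$ independent copies of a centered real variable $Y$. Put $V=B\,\mathbb EY^2$ and $\nu_s=(B\,\mathbb E|Y|^s)^{1/s}$, and let $\mathcal N$ be the standard normal distribution function.

- **(a)** For $1\le s\le2$: $\ \mathbb E|S|^s\le2\nu_s^s$ (von Bahr–Esseen [17]).
- **(b)** For $s\ge2$: $\ \|S\|_{L^s}\le C_s(\nu_s+\sqrt V)$ (Rosenthal [13]).
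- **(c)** For $2<s\le3$ and $V>0$: $\ \sup_t|\mathbb P(S\le t\sqrt V)-\mathcal N(t)|\le C_s(\nu_s/\sqrt V)^s$ (Berry–Esseen [11, Ch. V]).
- **(d)** For $s\ge2$ and $t>0$: $\ \mathbb P(S\ge t)\le C_s(\nu_s/t)^s+\exp(-c_st^2/V)$ (Fuk–Nagaev [10]).

### A.1 Hidden gradients (Theorem 3.3)

Choose unit vectors $v_k\in H_k$ and set $y_k=\langle v_k,x_k\rangle$. Our objectives depend only on $y\in\mathbb R^D$, and the noise lies in the span of the $v_k$. Hence $\|\nabla F\|_\phi=\|\nabla_yF\|$, and the host observes exactly the signs of the $D$ coordinates of the batch gradient. Unused coordinates have zero derivative and zero noise.

We first construct a random objective whose gradient is likely to be large at any given point.

**Lemma A.1.** For every integer $N\ge1$ there is a random pair $(\psi,K)$ with finitely many values and the following properties. The index $K$ lies in $\{1,\dots,N\}$. The function $\psi:\mathbb R^N\to[0,\infty)$ is convex and $1$-smooth, with $\psi(0)\le3$. For every $y$ and $k$,
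$$-\frac2N\le\partial_k\psi(y)\le\mathbf 1_{k=K},\qquad\mathbb P\big(\|\nabla\psi(y)\|\ge\tfrac12\big)\ge\tfrac12.$$

*Proof.* We define a random compact convex set $\mathcal C$. If $N=1$, let $K=1$ and let $\mathcal C$ be $\{1\}$ or $\{-1\}$ with equal probability. If $N\ge2$, let $K$ be uniform, put $N'=\lfloor N/2\rfloor+1$, and let
$$\mathcal C=\Big\{e_K-w:\ 0\le w_k\le1/N',\ \textstyle\sum_kw_k=1\Big\}.$$
Every element of $\mathcal C$ has norm between $1/2$ and $\sqrt2$.

Let $\chi(y)=\max_{v\in\mathcal C}\langle v,y\rangle$. Then $\mathbb P(\chi(y)\ge0)\ge1/2$ for each $y$. This is immediate for $N=1$. For $N\ge2$, the value $\chi(y)$ is $y_K$ minus the average of the $N'$ smallest coordinates. It is nonnegative for at least $N-N'+1\ge N/2$ values of $K$.

Define the Moreau envelope
$$\psi(y)=\min_z\big\{(3+\chi(z))_++\tfrac12\|y-z\|^2\big\}.$$
It is nonnegative, convex and $1$-smooth, and $\psi(0)\le3$. At the minimizer $z$, the vector $\nabla\psi(y)=y-z$ is a subgradient of $(3+\chi)_+$. It therefore lies in $\operatorname{conv}(\mathcal C\cup\{0\})$, which gives the coordinate bounds.

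If $\chi(y)\ge0$, then $\chi(z)\ge-\sqrt2\,\|y-z\|\ge-2$. Thus $3+\chi$ is positive near $z$, and $\nabla\psi(y)\in\mathcal C$. ∎

Take $j$ disjoint groups of $N$ coordinates and independent copies $(\psi_i,K_i)$. Call coordinate $K_i$ of group $i$ *marked*. For $a>0$, let
$$F(y)=\frac{a^2}L\sum_{i=1}^j\psi_i\Big(\frac Lay^{(i)}\Big),\tag{3}$$
where $y^{(i)}$ is the $i$-th group. This function is convex and $L$-smooth, with $F(0)\le3ja^2/L$ and
$$-2a/N\le\partial_kF\le a\,\mathbf 1_{k\text{ marked}}.\tag{4}$$

**Lemma A.2.** Suppose that, for every $a\le a_0$, the functions (3) have oracles satisfying (2) for which the law of the observed sign vector depends neither on $y$ nor on the pairs $(\psi_i,K_i)$. Then
$$\mathcal E_q\ge\tfrac14\min\{a_0\sqrt j,\sqrt{L\Delta/3}\}.$$

*Proof.* Take $a=\min\{a_0,\sqrt{L\Delta/(3j)}\}$, so that $F(0)\le\Delta$. The output $\hat y$ of any host is independent of the pairs. By Cauchy–Schwarz and Lemma A.1,
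$$\mathbb E\|\nabla F(\hat y)\|\ge\frac a{\sqrt j}\sum_i\mathbb E\|\nabla\psi_i(L\hat y^{(i)}/a)\|\ge\frac{a\sqrt j}4.$$
Some realization of $F$ attains at least this average. ∎

**Proof of Theorem 3.3(i).** Round $j,\ell,m$ down to integers. This changes the claimed bound by an absolute factor, and the rounded values satisfy $j\ell m\le D$ and $j\ell^{1/q}\le2B\sqrt m$.

Use (3) with $N=\ell m$, and divide each group into $\ell$ fixed cells of $m$ coordinates. Set
$$\pi=\frac1{2B\ell^{1-1/q}\sqrt m},\qquad\text{so that}\quad B\pi\le\tfrac12,\quad j\ell\pi\le1.$$
Each sample draws a set $R$, which equals any given cell with probability $\pi$ and is otherwise empty. On the coordinates in use, its noise is
$$\xi_k=h_k(\pi-\mathbf 1_{k\in R}),\qquad h_k=\frac{3a}{N\pi}+2Ba\,\mathbf 1_{k\text{ marked}}.$$
This noise is centered.

*The signs.* If $k$ belongs to none of the $B$ sets of a batch, (4) shows that its batch derivative is at least $-2a/N+3a/N>0$. Otherwise that derivative is at most $a\mathbf 1_{k\text{ marked}}-h_k/(2B)<0$. The signs are thus determined by the $B$ sets, whose law is fixed.

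*The moment.* Let $\zeta=(h_k\mathbf 1_{k\in R})_k$, so that $\xi=\mathbb E\zeta-\zeta$. A cell contains at most one marked coordinate, so
$$\|\zeta\|\le\frac{3a\sqrt m}{N\pi}\mathbf 1_{R\ne\emptyset}+2Ba\,\mathbf 1_{R\text{ contains a marked coordinate}}.$$
The two events have probabilities $j\ell\pi$ and $j\pi$. Hence
$$\|\xi\|_{L^q}\le2\Big(\frac{3a}{\ell\sqrt m\,\pi}(j\ell\pi)^{1/q}+2Ba(j\pi)^{1/q}\Big)=16Ba(j\pi)^{1/q}.$$
Lemma A.2 applies with $a_0=\sigma(j\pi)^{-1/q}/(16B)$. Substituting the value of $\pi$ gives the claim. ∎

**Proof of Theorem 3.3(ii).** Use (3) with $j=1$ and $N=D$. Put
$$A=\sqrt B\min\{M,\sqrt{D/B}\},\qquad z=\tfrac12\sqrt{\log(e+A^2)},\qquad p=\mathcal N(-z)<\tfrac12.$$
Define $\pi$ by $1-(1-\pi)^B=p$. Then $p\le B\pi\le-\log(1-p)\le2p<1$. Let $h=3a/(D\pi)$.

At a point $y$, draw the coordinates of the noise independently as
$$\xi_k=\begin{cases}\partial_kF(y)\,\sqrt B\,Z_k/z&\text{if }\partial_kF(y)>0,\\h(\pi-b_k)&\text{otherwise,}\end{cases}$$
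where $Z_k$ is standard normal and $b_k$ is Bernoulli with mean $\pi$.

*The signs.* In the first case, the batch derivative has the law of $\partial_kF(y)(1+Z_k/z)$. In the second, by (4) and $B\pi<1$, it is negative if some $b_k$ in the batch equals one, and positive otherwise. In both cases it is negative with probability $p$ and positive with probability $1-p$. The coordinates are independent, so the law of the sign vector is fixed.

*The moment.* Only the marked coordinate can fall in the first case. Inequalities (a) and (b) give $\|\sum_kb_k\|_{L^{q/2}}\lesssim(D\pi)^{2/q}+D\pi$. Using $D\pi\ge pD/B$, we obtain
$$\|\xi\|_{L^q}\lesssim\frac{a\sqrt B}z+h\big((D\pi)^{1/q}+(D\pi)^{1/2}\big)\lesssim a\sqrt B\Big(\frac1z+\frac1{pA}\Big).$$
Since $p\gtrsim e^{-z^2}=(e+A^2)^{-1/4}$, we have $pA\gtrsim\min\{A,z\}$. Lemma A.2 therefore applies with $a_0\asymp\sigma\min\{A,z\}/\sqrt B$.

If $B\ge D$, then $A=\sqrt BM$ and this is the claim. If $B<D$, then $A=\sqrt D\gtrsim z$. In that case $BM^2\le D^2$ gives $z^2\gtrsim\log(e+BM^2)$, and the claim follows again. ∎

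### A.2 The weighted vote (Theorem 3.4)

Dividing $F$ and its oracle by $\sigma$, we may assume $\sigma=1$. We write $r=\min\{q,4\}$ also when $q\le2$. For $q>2$, our choice of $\theta$ satisfies
$$\tfrac12\le\theta\le1-1/q,\qquad(r-2)\theta\le1.\tag{5}$$

Three lemmas are needed. The first bounds how far a centered sum can lie above zero most of the time.

**Lemma A.3.** Let $1<s<\infty$ with $\nu_s<\infty$, and let $0\le\delta\le1/4$. If $t>0$ and $p=\mathbb P(S\le t)\le1/2+\delta$, then
$$t\le C_s\,p^{1-1/s}\big(\nu_s+\delta\sqrt V\big).$$
The term $\delta\sqrt V$ is omitted when $s\le2$.

*Proof.* Since $S$ is centered, Hölder's inequality gives
$$t/4\le t(1-p)\le\mathbb ES_+=\mathbb ES_-\le\|S\|_{L^s}\,p^{1-1/s}.$$
For $s\le2$ we conclude by (a). For $s>2$ we conclude by (b) if $\sqrt V\le C'\nu_s$, where $C'\ge1$ depends only on $s$ and is chosen below.

Suppose that $\sqrt V>C'\nu_s$, and let $\varepsilon$ be the supremum in (c). Then $\varepsilon\le C_s\nu_s/\sqrt V$. For $s\le3$ this follows directly from (c). For $s>3$, apply (c) with exponent $3$ and use the Hölder bound
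$$(\nu_3/\sqrt V)^3\le(\nu_s/\sqrt V)^{s/(s-2)}.$$
Choose $C'$ large enough that $\varepsilon\le1/8$. Then $p\ge3/8$ and $\mathcal N(t/\sqrt V)\le1/2+\delta+\varepsilon\le7/8$. It follows that $t\le C(\delta+\varepsilon)\sqrt V$, which proves the claim. ∎

Fix a point $x$, and put
$$g_k=(\phi\nabla F(x))_k,\qquad G_k=\|g_k\|,\qquad\mu_{k,s}=\mathbb E\|(\phi\xi)_k\|^s.$$
For $2\le s\le q$, assumption (2) and Hölder's inequality give
$$\sum_k\mu_{k,s}\le1,\qquad\sum_k\mu_{k,s}^{1/s}\le D^{1-1/s}.\tag{6}$$
For $q\le2$, they give
$$\mu_{k,q}\le1,\qquad\sum_k\mu_{k,q}\le D^{1-q/2},\qquad\sum_k\mu_{k,q}^{1/q}\le\sqrt D.\tag{7}$$

For $\gamma\in H_k$, we use the notation $S,V,\nu_s$ with $Y=\langle\gamma,(\phi\xi)_k\rangle$. Normalization preserves the sign of a linear form. Hence $\hat p_k(\gamma)$ is a binomial frequency with mean
$$p_k(\gamma)=\mathbb P\big(S\le-B\langle\gamma,g_k\rangle\big).$$
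Define
$$Q(x)=\sum_k\mathbb E_\gamma\big[\langle\gamma,g_k\rangle_+\,(p_k(\gamma)+\delta)^{-\theta}\big].$$
Since $p_k+\delta\le5/4$ and $\mathbb E_\gamma\langle\gamma,g_k\rangle_+=G_k/\sqrt{2\pi}$, we have
$$Q(x)\ge\tfrac14\sum_kG_k\ge\tfrac14\|\nabla F(x)\|_\phi.\tag{8}$$

**Lemma A.4.** The direction computed at $x$ satisfies $\mathbb E\langle\nabla F(x),\hat w\rangle\ge Q(x)/2-C_qW$.

*Proof.* Let $s=q$ if $q\le2$. Otherwise let $s$ be either $1/(1-\theta)$ or $q$, both of which lie in $[2,q]$. In all cases $1-1/s\ge\theta$.

Fix $k$ and $\gamma$. Write $y=\langle\gamma,g_k\rangle$, $p=p_k(\gamma)$ and $b=(\nu_s+\delta\sqrt V)/B$, with the convention of Lemma A.3. We claim that
$$y\,\omega(p)\ge y_+(p+\delta)^{-\theta}-C_qb.\tag{9}$$
This is trivial for $y=0$, and three cases remain.

- Suppose $y<0$. Either $\omega(p)=0$, or Lemma A.3 applies with $t=B|y|$. In the latter case $|y|\lesssim p^\theta b$, so $|y|\omega(p)\lesssim b$.
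- Suppose $y>0$ and $p\le1/2$. Then $\omega(p)=(p+\delta)^{-\theta}$.
- Suppose $y>0$ and $p>1/2$. Then $\mathbb P(-S\le By/2)\le1-p<1/2$, and Lemma A.3 applied to $-S$ gives $y\lesssim b$. Thus $y(p+\delta)^{-\theta}\le2y\lesssim b$, while $y\,\omega(p)\ge0$.

This proves (9). By Jensen's inequality,
$$\mathbb E_\gamma\nu_s\lesssim(B\mu_{k,s})^{1/s},\qquad\mathbb E_\gamma\sqrt V\le\sqrt{B\mu_{k,2}}.$$
For $q\le2$, (7) gives $\sum_k\mathbb E_\gamma b\lesssim W$. For $q>2$, (6) and $\delta\le B^{-1/2}$ give
$$\sum_k\mathbb E_\gamma b\lesssim(D/B)^{1-1/s}+\sqrt D/B\lesssim(D/B)^{1-1/s}.$$
The better of the two choices of $s$ makes the last expression equal to $W$. Therefore $w_k=\mathbb E_\gamma[\gamma\,\omega(p_k(\gamma))]$ satisfies $\langle\nabla F(x),w\rangle\ge Q(x)-C_qW$.

Finally, $\omega$ is $2\delta^{-2}$-Lipschitz and $\mathbb E|\hat p_k(\gamma)-p_k(\gamma)|\le1/(2\sqrt n)$. By (8) and the choice of $n$,
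$$\mathbb E|\langle\nabla F(x),\hat w-w\rangle|\le\frac1{\delta^2\sqrt n}\sum_kG_k\le\frac{Q(x)}2.\qquad∎$$

**Lemma A.5.** There is $c>0$, depending only on $q$, such that for every $\lambda>0$ and with $Q=Q(x)$,
$$\|\nabla F(x)\|_\phi\lesssim\big(QB^{-(r-1)\theta}\big)^{1/(1+r\theta)}+\delta^\theta Q+\Big[\frac\lambda{\sqrt B}+Qe^{-c\lambda^2}\Big].$$
The bracket is omitted when $q\le2$.

*Proof.* Consider only layers with $G_k>0$. The event $\langle\gamma,g_k\rangle\ge G_k/2$ has probability greater than $0.3$. By Markov's inequality, for a large constant $C$, the bound $\mathbb E|Y|^r\le C\mu_{k,r}$ fails with $\gamma$-probability at most $0.1$. When $q>2$, the same holds for $\mathbb EY^2\le C\mu_{k,2}$.

Apply (a) and Markov's inequality if $q\le2$, and apply (d) to $-S$ otherwise. With $\gamma$-probability at least $0.1$, we obtain $p_k(\gamma)\lesssim\alpha_k+\beta_k$, where
$$\alpha_k=\frac{\mu_{k,r}}{B^{r-1}G_k^r},\qquad\beta_k=\exp\Big(-\frac{c'BG_k^2}{\mu_{k,2}}\Big).$$
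Here $\beta_k=0$ if $q\le2$ or $\mu_{k,2}=0$. Consequently,
$$\sum_kG_k\max\{\alpha_k,\beta_k,\delta\}^{-\theta}\lesssim Q.\tag{10}$$
Split the layers into three classes according to which term attains the maximum. It suffices to bound the Euclidean norm of $(G_k)$ on each class.

*The maximum is $\delta$.* By (10), $\sum G_k\lesssim\delta^\theta Q$.

*The maximum is $\beta_k$.* The layers with $G_k\le\lambda\sqrt{\mu_{k,2}/B}$ have Euclidean norm at most $\lambda/\sqrt B$, by (6). The others have $\beta_k\le e^{-c'\lambda^2}$, so (10) bounds their sum by a constant times $Qe^{-c'\theta\lambda^2}$.

*The maximum is $\alpha_k$.* If $q\le2$, then $\mu_{k,q}\le1$ and (10) give
$$\sum G_k^{1+q\theta}\lesssim QB^{-(q-1)\theta}.$$
This suffices because $1+q\theta=q\le2$.

If $q>2$, put $\rho=(1+r\theta)/(1+\theta)$, which is at most $2$ by (5). Hölder's inequality, (10) and (6) give
$$\sum G_k^\rho\le\Big(\sum G_k\alpha_k^{-\theta}\Big)^{\frac1{1+\theta}}\Big(\sum\alpha_kG_k^r\Big)^{\frac\theta{1+\theta}}\lesssim\big(QB^{-(r-1)\theta}\big)^{\frac1{1+\theta}}.$$
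The Euclidean norm is at most the $\ell^\rho$ norm, which completes the proof. ∎

**Proof of Theorem 3.4.** Since $0\le\omega\le1/\delta$, testing $\hat w_k$ against unit vectors gives $\|\hat w_k\|\le1/\delta$. Smoothness and Lemma A.4 yield
$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\frac\eta2\mathbb EQ(x_t)+C_q\eta W+\frac{L\eta^2D}{2\delta^2}.$$
Sum over $t$ and use $F\ge0$. The choices of $\eta$ and $J$ give $\mathbb EQ(x_\tau)\lesssim W$.

The right-hand side of Lemma A.5 is increasing and concave in $Q$. After taking expectations, we may therefore replace $Q$ by $W$. The term $\delta^\theta W$ is at most $1/B\le\Phi_q$, because $W\le D$.

If $q\le2$, the remaining term is $(\sqrt D\,B^{-q\theta})^{1/q}=\Phi_q$.

If $q>2$, then $W\le(D/B)^\theta$ bounds the first term by $X^{\theta/(1+r\theta)}$, which equals $P$ by the choice of $\theta$. Take $\lambda^2=\log(e+BM^2)/(2c)$. Since $W\le M$, we have $We^{-c\lambda^2}\le B^{-1/2}$. Hence
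$$\mathbb E\|\nabla F(x_\tau)\|_\phi\lesssim P+\sqrt{\log(e+BM^2)/B}.$$
By (8), the same expectation is also $\lesssim W\le M$. ∎

### A.3 The noise floor (Theorem 3.1 and Corollary 3.2)

**Proof of Theorem 3.1.** Smoothness and $F\ge0$ give $\|\nabla F(0)\|\le\sqrt{2L\Delta}$. Together with Theorem 3.4, this proves the upper bound.

For the lower bound, apply Theorem 3.3(i) with the following choices. Each has $j\ell m=D$ and $j\ell^{1/q}\le B\sqrt m$. The last column is the resulting coefficient of $\sigma$.

| Range | $j$ | $\ell$ | $m$ | Coefficient |
|---|---|---|---|---|
| $q\le2$ | $1$ | $1$ | $D$ | $\Phi_q$ |
| $2<q\le4,\ D\ge B^q$ | $1$ | $(B\sqrt m)^q$ | $X^{2/(q+2)}$ | $X^{1/(q+2)}$ |
| $2<q\le4,\ D\le B^q$ | $1$ | $D$ | $1$ | $X^{(q-1)/q^2}$ |
| $2<q\le4,\ B\le D\le B^q$ | $X^{-1/(q-1)}$ | $(B/j)^q$ | $1$ | $X^{1/(2q-2)}$ |
| $4\le q\le\infty,\ B\le D$ | $B\sqrt m$ | $1$ | $(D/B)^{2/3}$ | $D^{1/6}B^{-2/3}$ |

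The first row settles $q\le2$. For $q>2$, write $U=\sqrt{\log(e+BM^2)/B}$. Theorem 3.3(ii) supplies the coefficient $\min\{M,U\}$.

If $B\le D$ or $q\le2+\sqrt2$, the table supplies $P$. This suffices because $\Phi_q\le P+\min\{M,U\}$.

In the remaining case, $\kappa=1/(2r-2)$ and
$$P=B^{-1/2}(D/B)^{1/(2r-2)}\le B^{-1/2}\le U.$$
Thus $\Phi_q\le2\min\{M,U\}$, and Theorem 3.3(ii) suffices alone. ∎

**Proof of Corollary 3.2.** The problem classes are nested, so $\mathcal E_\infty\le\mathcal E_q\le\mathcal E_4$. The last row of the table with $q=\infty$ gives the lower bound. Theorem 3.1 with $q=4$, together with $BM^2\le D^2$, gives the upper bound. Finally, $\sqrt{\log(eD)}\le(D/B)^{1/6}$ when $B\le D/\log^3(eD)$. ∎

### A.4 SGD and AdamW (Theorem 3.5)

**Proof.** Use the coordinates of Section A.1, choosing each $v_k$ with exactly two nonzero entries $\pm1/\sqrt2$. Let $m=\lfloor(D-1)/B\rfloor\ge D/(4B)$ and $N=Bm$. Define
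$$a=\min\Big\{\frac{\sigma\sqrt m}{36},\sqrt{\frac{L\Delta}3}\Big\},\qquad\Lambda(y)=y_1-\frac3N\sum_{k=2}^{N+1}y_k,\qquad F(y)=\frac{3a^2}L\log\big(1+e^{L\Lambda(y)/(3a)}\big).$$
Since $\|\nabla\Lambda\|^2\le10$, the function $F$ is convex and $L$-smooth, and $F(0)\le\Delta$. Its derivatives satisfy $\partial_1F>0$ and $-3a/N<\partial_kF<0$ for $2\le k\le N+1$.

Split these $N$ coordinates into $B$ cells of size $m$. Let $R$ equal each cell with probability $\pi=1/(6B)$, and be empty otherwise. Set $\xi_k=(18a/m)(\pi-\mathbf 1_{k\in R})$ on these coordinates and $\xi_k=0$ elsewhere. The noise is centered, and $\|\xi\|\le36a/\sqrt m\le\sigma$.

Let $\varepsilon_{i,k}$ be the sign observed in coordinate $k$ at step $i$. We always have $\varepsilon_{i,1}=1$. For $2\le k\le N+1$, the sign is $-1$ if the batch selects the cell of $k$, and $+1$ otherwise. The first event has probability at most $1/6$.

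The squared entries of the standardized gradient equal $1/2$ on the supports of $v_1,\dots,v_{N+1}$ and vanish elsewhere. Adam's denominators on these supports are therefore deterministic and equal. For every host in the statement, it follows that
$$y_{t,k}=-\sum_{i<t}c_{t,i}\,\varepsilon_{i,k}\qquad(1\le k\le N+1),$$
with deterministic coefficients $c_{t,i}\ge0$ that do not depend on $k$.

Let $\rho_i$ be the fraction of negative signs among the $N$ noisy coordinates at step $i$. Then
$$\Lambda(y_t)=\sum_{i<t}c_{t,i}(2-6\rho_i),\qquad\mathbb E\rho_i\le\tfrac16.$$
Markov's inequality gives $\mathbb P(\Lambda(y_t)<0)\le1/2$. On the complementary event,
$$\|\nabla F(x_t)\|_\phi\ge\partial_1F(y_t)\ge a/2,$$
which proves the theorem. ∎
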